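\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\T}{^{\rm T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Learning of locally rotated patterns by simple perceptrons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Teacher-student learning is analyzed for pattern matrices obtained from an arbitrary matrix of bounded norm by randomly rotating small groups of its rows and columns. We prove a log-determinant formula for the mutual information. It holds however slowly the group size diverges, and it fails for every fixed group size. The replica formula of Shinzato and Kabashima is the case of one group on each side. We use the result to prove their conjecture that orthogonalized patterns are optimal. For every pattern ratio and every centered product prior of finite variance, the flat spectrum maximizes the mutual information over the enlarged class, and every locally rotated tight frame attains the maximum. Within their original ensemble, the flat spectrum is strictly best in both mutual information and teacher-student overlap, unless it already learns perfectly.
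\end{abstract}

\section{Introduction}
How much a set of labeled examples reveals about the rule that produced the labels is a basic question of learning theory. For a simple perceptron with independent Gaussian patterns, the answer was predicted by statistical mechanics \cite{Gyorgyi,GT} and proved by Barbier, Krzakala, Macris, Miolane and Zdeborov\'a \cite{BKMMZ}.

Shinzato and Kabashima \cite{SK}, building on \cite{Kabashima}, treated correlated patterns whose left and right singular vectors are Haar distributed. By the replica method they expressed the mutual information through the spectrum of the pattern matrix. They also conjectured that the flat spectrum, that of orthogonal rows or columns, gives the best learning performance at every pattern ratio.

The prediction was later extended to networks \cite{ReevesAdd}. Proofs were given for certain matrices with a Gaussian factor \cite{BMMK,MLKZ} and for linear models with a narrow spectrum \cite{LFSW}, and an analogue for convex estimators was established in \cite{GAK}. The general Bayesian prediction is described as unproved in \cite{ZJVM}. The recent preprint \cite{OAI} determines the free energy of a spherical perceptron with such matrices as quenched disorder. As for optimality, Kitagawa and Tanaka \cite{KT} gave a replica argument for linear channels. Ma, Xu and Maleki \cite{MXM} showed that flatter spectra improve the state evolution of an expectation propagation algorithm for sign labels, when there are more patterns than weights.

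This paper asks how much of the rotational invariance is needed. We start from an arbitrary matrix and rotate only within blocks, whose size may be as small as we like compared with the dimension, provided that it diverges. Most of the structure of the original singular vectors survives, and the answer is no longer expressed through the spectrum. Theorem \ref{thm:main} gives the exact mutual information for this class. Theorem \ref{thm:opt} shows that no member of the class beats the flat ensemble. Theorem \ref{thm:overlap} proves the conjecture of \cite{SK} in a strict form, for both performance measures considered there.

The proof replaces labels by Gaussian observations in the manner of Lindeberg, as used in information theory in \cite{KM}. It also borrows the weak Gaussian perturbation used in \cite{BM}, the central limit theorem for random projections \cite{DF,ReevesCLT}, and Mourrat's observation that overlaps concentrate at contact points of the free energy \cite{Mourrat}. The additional ingredient is a small reservoir of almost unobserved directions in each block, which we control for a diverging number of blocks at once.

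Section \ref{sec2} defines the model. Section \ref{sec3} states and proves the formula, and section \ref{sec4} applies it. Section \ref{sec5} summarizes the results and what remains open.

\section{Model definition}\label{sec2}
A teacher with weight vector $w\in\mR^N$ labels the rows of a $p\times N$ pattern matrix $X$ by
\begin{equation}\label{sign}
y_\mu=\sgn(z_\mu),\qquad z=Xw .
\end{equation}
We let $N\to\infty$ with $p/N\to\alpha\in(0,\infty)$. The weights are independent of $X$ and i.i.d.\ with a law $P_0$ of mean zero and variance one. Binary weights are an example. Spherical weights $\sqrt N g/|g|$ produce the same labels as standard Gaussian weights $g$ and differ from them by $O(1)$ in mean square. Our results on the perceptron therefore cover them too.

We also allow labels in a finite alphabet, drawn independently from a channel $P(y_\mu|z_\mu)$ that is continuous in $z_\mu$ almost everywhere. Equation (\ref{sign}) is a special case.

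A \emph{locally rotated} pattern matrix has the form
\begin{equation}\label{model}
X=UAV\T,\qquad U=\diag(U_1,\dots,U_L),\qquad V=\diag(V_1,\dots,V_{L'}).
\end{equation}
Here $p=LM$ and $N=L'M'$. The $U_j\in O(M)$ and $V_k\in O(M')$ are independent Haar matrices, and $A$ is deterministic. Write $A_j$ for the $j$th block of $M$ rows of $A$, and $\|\cdot\|_F$ for the Frobenius norm. We make two assumptions.
\begin{enumerate}
\item[(i)] $\|A_j\|_F^2=M$ for every $j$, and $\|A\|\le K$ for a constant $K$.
\item[(ii)] $M\to\infty$ and $M'\to\infty$, at arbitrary rates.
\end{enumerate}
The first part of (i) is the power constraint. For the labels (\ref{sign}) it is only a normalization, since rescaling $A_j$ changes no label. The ensemble of \cite{SK} is the case $L=L'=1$.

\section{Analytical scheme}\label{sec3}
\subsection{Expression for the average free energy}
For the perceptron, the prior mass $Z$ of the weights compatible with the data is the probability of $y$ given $X$. The average free energy $-N^{-1}\E\log Z$ is therefore the mutual information $\Phi_N=N^{-1}I(w;y|X)$. The average overlap between the teacher and a student drawn from the posterior is
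\[
q_N=1-N^{-1}\E\,\bigl|w-\E[w|X,y]\bigr|^2 .
\]
To study $q_N$ we also allow a Gaussian hint of strength $\delta\ge0$, and put
\[
\Phi_N(\delta)=N^{-1}I\bigl(w;\,y,\sqrt\delta\,w+\xi\,\big|\,X\bigr).
\]
Throughout, $\xi$ and $g$ denote independent standard Gaussian variables or vectors.

The formula involves two scalar informations. The first is $I_0(\gamma)=I(w_1;\sqrt\gamma\,w_1+\xi)$. The second is $J(u)=I(z;y|\omega)$, where $\omega\sim\cN(0,1-u)$, $z=\omega+\sqrt u\,g$ and $y\sim P(\cdot|z)$. The function $J$ is continuous and nondecreasing on $[0,1]$, with $J(0)=0$. Define
\begin{equation}\label{Delta}
\Delta(s)=\max_{0\le u\le1}\bigl\{J(u)-\half\log(1+su)\bigr\},\qquad
\Delta_0(\tau)=\sup_{\gamma\ge0}\bigl\{I_0(\gamma)-\half\log(1+\gamma\tau)\bigr\}.
\end{equation}
Both are nonnegative, nonincreasing and convex. Moreover $\Delta(s)\to0$ as $s\to\infty$, and $\Delta_0(\tau)=0$ for $\tau\ge1$. For vectors $s$ and $\tau$, let $S=\diag(s_jI_M)$ and $T=\diag(\tau_kI_{M'})$.

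\begin{theorem}\label{thm:main}
Under (i) and (ii), for each $\delta\ge0$,
\begin{align}
\Phi_N(\delta)=\frac1N\inf_{\substack{s\in[0,\infty)^L\\ \tau\in[0,1]^{L'}}}\Bigl\{&\half\log\det\bigl(I+T(\delta I+A\T SA)\bigr)\nonumber\\
&+M\sum_{j=1}^L\Delta(s_j)+M'\sum_{k=1}^{L'}\Delta_0(\tau_k)\Bigr\}+o(1),\label{main}
\end{align}
uniformly in $A$.
\end{theorem}

Because the rates in (ii) are arbitrary, any prescribed accuracy is reached with block sizes that do not depend on $N$. No uniqueness of the minimizer is required, so first-order transitions are included.

\subsection{Preliminary estimates}
We use four standard facts. In the first two, $\cD$ is side information, and the noise is independent of $\cD$ and of the signals.

\medskip\noindent\textbf{(F1)} The first two derivatives of $I(v;\sqrt\sigma\,v+\xi|\cD)$ in $\sigma$ are $\half\E\tr C$ and $-\half\E\|C\|_F^2$, where $C$ is the posterior covariance of $v$. The gradient of
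\[
\cI(Q)=I(w;Q^{1/2}w+\xi)
\]
is half the expected posterior covariance of $w$. This matrix decreases with $Q$ in the positive semidefinite order \cite{GSV,PP,RPD}.

\medskip\noindent\textbf{(F2)} For random vectors $v,v'\in\mR^n$,
\[
\bigl|I(v;v+\xi|\cD)-I(v';v'+\xi|\cD)\bigr|\le\bigl(n\,\E|v-v'|^2\bigr)^{1/2}.
\]
Indeed, along $v_t=v+t(v'-v)$ the conditional differential entropy of $v_t+\xi$ has derivative $\E[(v'-v)\cdot\E(\xi|v_t+\xi,\cD)]$; compare \cite{PW}.

\medskip\noindent\textbf{(F3)} If two sequences of $p$ labels differ in an expected fraction $\epsilon$ of their positions, then $H(y|y')/p$ is bounded by a function of $\epsilon$ that vanishes as $\epsilon\to0$ (Fano's inequality).

\medskip\noindent\textbf{(F4)} If $f$ is $\Lambda$-Lipschitz in the Frobenius metric on a product of copies of $SO(M)$, then $\Pr(|f-\E f|>x)\le2\exp(-(M-2)x^2/24\Lambda^2)$ under Haar measure \cite[Theorem 5.17]{Meckes}.

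\medskip
The first lemma describes the maximum in $\Delta$. For $\beta\ge1$, let $\mathsf m(\beta)=\E\Var(z|\omega,y)$ at $u=1/\beta$, and let $e(\beta)=1/\mathsf m(\beta)-\beta$.

\begin{lemma}\label{lem:scalar}
The function $e$ is nondecreasing, and the derivative of $J(1/\beta)-\half\log(1+s/\beta)$ in $\beta$ has the sign of $s-e(\beta)$. Furthermore, let $u\in[0,1]$ and $b=u/(1+su)$. If $s$ minimizes $\Delta(s')+s'b/2$ over $s'\ge0$, then $u$ attains the maximum in $\Delta(s)$.
\end{lemma}

\begin{proof}
Knowing $\omega$ amounts to a Gaussian observation of $z$ of strength $\beta-1$. By (F1), $J(1/\beta)+\half\log\beta=I(z;\omega,y)$ has derivative $\mathsf m/2$, and
\begin{equation}\label{jensen}
-\mathsf m'=\E\,[\Var(z|\omega,y)^2]\ge\mathsf m^2 .
\end{equation}
This proves the first two claims. Consequently the maximizers in $\Delta(s)$ form an interval $[u_-,u_+]$. The right derivative of $\Delta$ at $s$ is $-u_-/2(1+su_-)$, and the left derivative is $-u_+/2(1+su_+)$. Minimality gives $u\ge u_-$, and also $u\le u_+$ if $s>0$. If $s=0$, then $u_+=1$ because $J$ is nondecreasing.
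\end{proof}

The second lemma is a form of the conditional central limit theorem \cite{DF,ReevesCLT}. We write $W_2$ for the quadratic Wasserstein distance.

\begin{lemma}\label{lem:clt}
Consider a sequence of random vectors $v\in\mR^r$ with data $\cD$ that determine $r$. Let $m$ and $C$ be the posterior mean and covariance, and let $u=(1-|m|^2/r)_+$. Suppose that $r\to\infty$ and $\|C\|_F/r\to0$ in probability, and that $|v|^2/r\to1$ in $L^1$. Let $a$ be a uniform unit vector, independent of $v$ given $\cD$, and let $\nu$ be the law of $a\cdot v$ given $(\cD,a)$. Then
\[
\E\,W_2^2\bigl(\nu,\cN(a\cdot m,u)\bigr)\to0,\qquad
\E\,W_2^2\bigl({\rm Law}(a\cdot m|\cD),\cN(0,1-u)\bigr)\to0 .
\]
\end{lemma}

\begin{proof}
Let $v^1,v^2$ be independent posterior samples. The conditional second moments of $(v^1-m)\cdot(v^2-m)$ and $m\cdot(v^1-m)$ are $\|C\|_F^2$ and $m\T Cm$, so both products are $o(r)$ in probability. Hence $|v^1-m|^2/r-u$ and $|v^1-v^2|^2/r-2u$ tend to zero in probability. For bounded $|x|^2/r$ we have $\E_ae^{{\rm i}a\cdot x}=e^{-|x|^2/2r}+o(1)$. Expanding the square with the two samples gives, for every real $k$,
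\[
\E\,\Bigl|\E\bigl[e^{{\rm i}k\,a\cdot(v-m)}\big|\cD,a\bigr]-e^{-k^2u/2}\Bigr|^2\to0 .
\]
The variables $(a\cdot v)^2$ and $(a\cdot m)^2$ are uniformly integrable, which upgrades this weak approximation to the first claim. The second follows from the convergence of $\sqrt r\,a_1$ to $\cN(0,1)$ in $W_2$ and from $\E(|m|^2/r-1)_+\le\E(|v|^2/r-1)_+\to0$.
\end{proof}

\subsection{Interpolation analysis}
The main step replaces the labels by Gaussian observations. It uses only the rotation $U$.

\begin{proposition}\label{prop}
Assume (i) and $M\to\infty$. Let the labels be generated from $z=UAw$, and let $\zeta=Bw+\xi$, where $B$ is $N\times N$ with $\|B\|\le K$. Then, uniformly in $A$ and $B$,
\begin{equation}\label{onesided}
I(w;\zeta,y|U)=\inf_{s\in[0,\infty)^L}\Bigl\{\cI(B\T B+A\T SA)+M\sum_j\Delta(s_j)\Bigr\}+o(N).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: regularization.} It suffices to treat a model with three further properties.
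\begin{itemize}
\item $P(y|z)$ is Lipschitz in $z$ and bounded below by a positive constant.
\item $w_i=\varphi(g_i)$, with $\varphi$ bounded and Lipschitz.
\item $A_jw$ is replaced by its projection $x_j$ on the ball of radius $\sqrt M$. This is done both in the labels and in the observations $\sqrt{s_j}A_jw+\xi$ that define the right side of (\ref{onesided}).
\end{itemize}
To see this, first choose such a channel $P'$ within $\epsilon$ of $P$ in total variation, averaged over a standard Gaussian input. Then choose standardized weights $w_i'=\varphi(g_i)$, coupled entrywise to $w_i$ with $\E(w_i-w_i')^2\le\epsilon'$, and form $x_j$ from $w'$. Since $\Var|A_jw'|^2=O(M)$, we have $|x_j|^2/M\to1$ in $L^1$ and $\E|A_jw-x_j|^2\le2M\epsilon'+O(1)$. As $\epsilon'$ is arbitrary, $|A_jw|^2/M\to1$ in $L^1$ as well, so each $z_\mu$ is asymptotically standard Gaussian.

The old and new labels can thus be coupled so that each pair differs with probability at most $\epsilon+C(P')\sqrt{\epsilon'}+o(1)$. Up to a constant, the left side of (\ref{onesided}) is $H(y|U)-H(y|w,U)+h(\zeta|y,U)$, where $h$ is differential entropy. Fact (F3) compares the first two terms. It also lets us condition the third on both label sequences, after which (F2) applies.

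On the right side, (F3) shows that $J$, and hence $\Delta$, changes uniformly little. For $P'$, the $\chi^2$ bound on relative entropy gives $J(u)\le Cu$. Thus $\Delta$ vanishes on $[\bar s,\infty)$ for some $\bar s$ depending only on $P'$. The infimum can be restricted to $[0,\bar s]^L$, where (F2) compares the Gaussian terms. Letting $\epsilon'\to0$ and then $\epsilon\to0$ completes the reduction.

In the regularized model, block $j$ of $z$ is $U_jx_j$, so $\E z_\mu^2\le1$ and $\E z_\mu^4\le3$.

\medskip
\emph{Step 2: the interpolating model.} Fix a small $\eta>0$. Below, the constants in $O(\eta)$ and $O(\eta p)$ do not depend on $\eta$, while other error terms may. All estimates are uniform in the block $j$ and in the time $t\in[0,1]$.

Give each row an independent type. A row $\mu$ in block $j$ is
\begin{itemize}
\item with probability $(1-\eta)t$, a \emph{label row}, which reports $y_\mu$;
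\item with probability $(1-\eta)(1-t)$, a \emph{Gaussian row}, which reports $\sqrt{s_j}\,z_\mu+\xi_\mu$;
\item with probability $\eta$, a \emph{reservoir row}, which reports $\sqrt{\sigma_j}\,z_\mu+\xi_\mu$.
\end{itemize}
The data consist of these reports, $\zeta$, $U$ and the types. Let $F(t,s,\sigma)$ be their mutual information with $w$, and define
\begin{equation}\label{G}
G(t)=\min_{\substack{s\in[0,\bar s]^L\\ \sigma\in[\eta,3\eta]^L}}\Bigl\{F(t,s,\sigma)+(1-\eta)(1-t)M\sum_j\Delta(s_j)+\frac M2\sum_j(\sigma_j-2\eta)^2\Bigr\}.
\end{equation}
Changing one type changes the mutual information by $O(1)$. Up to $O(\eta p)$, therefore, $G(1)$ is the left side of (\ref{onesided}) and $G(0)$ is the infimum on the right.

The expression in braces is a polynomial in $t$ whose coefficients are continuous in $(s,\sigma)$. Hence $G$ is Lipschitz. Wherever $G'(t)$ exists, it equals the partial derivative in $t$ at any minimizer. Fix such a $t\in(0,1)$ and a minimizer $(s,\sigma)$.

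Let $v_j\in\mR^{r_j}$ collect the $z_\mu$ of the reservoir rows of block $j$. Let $m_j$ and $C_j$ be its posterior mean and covariance, and put $u_j=(1-|m_j|^2/r_j)_+$. (Ratios are set to $1$ on the negligible event $r_j=0$.) Since $r_j$ is binomial and $U_jx_j$ is isotropic, $r_j/M\to\eta$ and $|v_j|^2/r_j\to1$ in $L^1$.

Write $\partial_j=\partial/\partial\sigma_j$. By (F1), $0\le\partial_jF\le\eta M/2$. The minimizer therefore has $\sigma_j\in[3\eta/2,2\eta]$ and is interior in $\sigma$. The second-order condition gives
\begin{equation}\label{thermal}
\E\|C_j\|_F^2\le2M\qquad\text{for every }j .
\end{equation}

\medskip
\emph{Step 3: concentration of the information density.} Let $\ell(w')$ be the log-likelihood of the data at a candidate $w'$, and put
\[
\iota(\sigma)=-\log\int e^{\ell(w')-\ell(w)}\,P_0^{\otimes N}(dw'),
\]
with the noises held fixed as $\sigma$ varies. Then $\E\iota=F$. We claim that, for every $\sigma\in[\eta,3\eta]^L$, the difference $\iota-F$ lies within $O(L)$ of a centered sub-Gaussian variable with variance proxy $O(p)$. We average the sources of randomness one at a time.

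The labels are conditionally independent, and changing one changes $\iota$ by $O(1)$. As a function of the Gaussian noises, $\iota$ is $O(\sqrt p)$-Lipschitz. McDiarmid's inequality and Gaussian concentration handle these two sources. Let $\bar\iota$ be the average over them.

Let $z'$ denote the fields of the candidate $w'$. A label row contributes $O(1)$ to the derivative in $z_\mu$ or $z'_\mu$, including the dependence of the law of $y_\mu$ on $z_\mu$. Any other row contributes $O(|\xi_\mu|+|z_\mu-z'_\mu|)$. The gradient in the fields of one block thus has mean norm $O(\sqrt M)$. The hint $\zeta$ contributes $O(\sqrt N)$ to the gradient in $w$. Hence $\bar\iota$ is $O(\sqrt p)$-Lipschitz in $g$.

Because $|x_j|\le\sqrt M$ for the teacher and for every candidate, the gradient of $\bar\iota$ in $U_j$ has norm $O(M)$. Its Lipschitz constant in $U$ is then $O(M\sqrt L)$, and (F4) gives variance proxy $O(ML)=O(p)$ once the determinants of the $U_j$ are fixed. Reversing a row of $U_j$ changes $\bar\iota$ by $O(1)$ for a label row and leaves it unchanged otherwise. Fixing the determinants therefore costs $O(L)$. What remains is the mutual information given the types, to which McDiarmid's inequality applies. This proves the claim.

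Put $\epsilon=M^{-1/4}$. The maximal inequality for $2^L+1$ sub-Gaussian variables yields
\begin{equation}\label{uniform}
\E\max_{\kappa\in\{0\}\cup\{\pm\epsilon\}^L}\bigl|\iota(\sigma+\kappa)-F(\sigma+\kappa)\bigr|=O(\sqrt{pL})=O(p\epsilon^2).
\end{equation}

\medskip
\emph{Step 4: concentration of $u_j$.} Let $f_j=v_j-m_j$, and let $\xi_j$ be the reservoir noise of block $j$. This block enters $\ell(w)-\ell(w')$ through $\sqrt{\sigma_j}\,\xi_j\cdot(v_j-v_j')+\sigma_j|v_j-v_j'|^2/2$. Therefore
\begin{equation}\label{diota}
2\partial_j\iota=|f_j|^2+\sigma_j^{-1/2}\bigl(\xi_j\cdot f_j+\sqrt{\sigma_j}\tr C_j\bigr).
\end{equation}
For $\kappa\in\{\pm\epsilon\}^L$, Jensen's inequality under the posterior and a Taylor expansion of the square root give
\[
\iota(\sigma+\kappa)-\iota(\sigma)\le\kappa\cdot\nabla\iota+O\Bigl(\epsilon^2\sqrt M\sum_j|\xi_j|\Bigr).
\]
Minimality and stationarity in (\ref{G}) give
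\[
F(\sigma+\kappa)-F(\sigma)\ge\kappa\cdot\nabla F-p\epsilon^2/2 .
\]
Take $\kappa_j=\epsilon\sgn(\partial_jF-\partial_j\iota)$, subtract, and use (\ref{uniform}). We obtain
\begin{equation}\label{grad}
\sum_j\E|\partial_j\iota-\partial_jF|=O(p\epsilon)=o(p).
\end{equation}

The Jacobian of $f_j$ with respect to $\xi_j$ is $-\sqrt{\sigma_j}\,C_j$. Gaussian integration by parts and (\ref{thermal}) show that
\[
\E\bigl(\xi_j\cdot f_j+\sqrt{\sigma_j}\tr C_j\bigr)^2=\E|f_j|^2+\sigma_j\E\|C_j\|_F^2=O(M).
\]
Also $|f_j|^2=|v_j|^2-|m_j|^2-2f_j\cdot m_j$, and $\E(f_j\cdot m_j)^2=\E\,m_j\T C_jm_j=O(M^{3/2})$. Equation (\ref{diota}) thus reads $2\partial_j\iota=\eta Mu_j+o(M)$ in $L^1$. With $\bar u_j=\E u_j$, equation (\ref{grad}) gives
\begin{equation}\label{quenched}
\frac1L\sum_j\E|u_j-\bar u_j|\to0 .
\end{equation}

\medskip
\emph{Step 5: the time derivative.} Let $F_\mu^{\rm lab}$ and $F_\mu^{\rm G}$ be the values of $F$ conditional on row $\mu$ being a label row or a Gaussian row. Then $\partial_tF=(1-\eta)\sum_\mu(F_\mu^{\rm lab}-F_\mu^{\rm G})$.

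Condition on row $\mu$ of block $j$ being in the reservoir, and write $\E_\mu$ for this expectation. The event has probability $\eta$, so the preceding estimates survive. Rotating the reservoir rows of this block and their noises by an independent Haar matrix changes neither the law of the model nor the posterior of $w$. We may therefore regard $z_\mu$ as $a\cdot v_j$ with an independent uniform $a$, and apply Lemma \ref{lem:clt}.

The information carried by one further observation of $z_\mu$ is a $W_2$-Lipschitz function of its posterior law. This follows from regularity for a label, and from (F2) for a Gaussian observation. Adding a label thus raises the information by $\E_\mu J(u_j)+o(1)$. Adding a Gaussian observation of strength $\theta\le\bar s+1$ raises it by
\begin{equation}\label{addG}
\half\E_\mu\log(1+\theta u_j)+o(1).
\end{equation}
Deleting the reservoir report of row $\mu$ afterwards costs at most $\sigma_j/2\le\eta$. Define
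\[
\psi(s,u)=\Delta(s)-J(u)+\half\log(1+su)\ge0 .
\]
Using (\ref{quenched}), we find
\begin{equation}\label{Gprime}
G'(t)=-(1-\eta)M\sum_j\psi(s_j,\bar u_j)+O(\eta p)+o(p).
\end{equation}

It remains to use minimality in $s$. Let $b_j(\theta)$ be the minimum mean square error of $z_\mu$ when row $\mu$ reports a Gaussian observation of strength $\theta$, and put $b_j=b_j(s_j)$. By (F1), $F$ is concave in $s_j$, with derivative $(1-\eta)(1-t)Mb_j/2$. It lies below its tangent, so $s_j$ minimizes $\Delta(s')+s'b_j/2$ over $[0,\bar s]$, and hence over $[0,\infty)$.

By (F1) again, $|b_j'(\theta)|\le\E z_\mu^4\le3$, and (\ref{addG}) equals $\half\int_{\sigma_j}^{\sigma_j+\theta}b_j(\theta')\,d\theta'$. Taking the difference between $\theta=s_j+\eta$ and $\theta=s_j$ gives
\begin{equation}\label{bj}
\frac1L\sum_j\Bigl|b_j-\frac{\bar u_j}{1+s_j\bar u_j}\Bigr|\le O(\eta)+o(1).
\end{equation}

The pairs $(s,b)\in[0,\bar s]\times[0,1]$ for which $s$ minimizes $\Delta(s')+s'b/2$ form a compact set. On this set, Lemma \ref{lem:scalar} says that $\psi(s,u)=0$ whenever $b=u/(1+su)$. By compactness, for each $\epsilon_0>0$ there is a constant $C$, independent of $\eta$, such that
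\[
\psi(s,u)\le\epsilon_0+C\,|b-u/(1+su)|
\]
for all these pairs and all $u\in[0,1]$. Insert this and (\ref{bj}) into (\ref{Gprime}) and integrate over $t$. Letting $N\to\infty$, $\eta\to0$ and $\epsilon_0\to0$ in this order proves (\ref{onesided}).
\end{proof}

\subsection{Treatment of the prior}
We now deduce Theorem \ref{thm:main}. For fixed $V$, write $\cI_V(Q)=\cI(VQV\T)$. The matrix $AV\T$ satisfies (i), so Proposition \ref{prop} gives
\begin{equation}\label{first}
N\Phi_N(\delta)=\E_V\inf_s\Bigl\{\cI_V(\delta I+A\T SA)+M\sum_j\Delta(s_j)\Bigr\}+o(N).
\end{equation}

The expectation and the infimum can be exchanged at a cost $o(N)$. Indeed, restricting to $s_j\le\bar s$ costs at most $p\Delta(\bar s)$, which is small for large $\bar s$. For bounded $Q$, (F2) shows that $\cI_V(Q)$ is $O(\sqrt N)$-Lipschitz in $V$. Reversing row $i$ of $V$ changes it by $O(1)$, because the information conditional on $w_i$ is unchanged and the information about $w_i$ is at most $\|Q\|/2$. By (F4), its deviation from the mean lies within $O(L')$ of a sub-Gaussian variable with variance proxy $O(N/M')$. It is also $O(N)$-Lipschitz in $s$ for the maximum norm. A union bound over a grid of $e^{O(L)}$ points proves the exchange.

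It is now enough to show that, uniformly over bounded positive semidefinite $Q$,
\begin{equation}\label{linear}
\E_V\cI_V(Q)=\inf_{\tau\in[0,1]^{L'}}\Bigl\{\half\log\det(I+TQ)+M'\sum_k\Delta_0(\tau_k)\Bigr\}+o(N).
\end{equation}
We apply Proposition \ref{prop} a second time, with the weights playing the part of channel noise.

Fix small $\epsilon,\theta>0$. Let $\tilde w$ be $w$ plus independent $\cN(0,\epsilon I)$ noise, and mark quantities for this prior with a tilde. Take a Gaussian teacher $g\in\mR^N$ and observe
\[
y=Vg+\sqrt\theta\,\tilde w,\qquad \zeta=\theta^{-1/2}Q^{1/2}g+\xi .
\]
For this additive channel,
\[
J(u)=\tilde I_0(\theta/u)+\half\log u+c_0,\qquad c_0=\half\log(2\pi e)-h(\sqrt\theta\,\tilde w_1).
\]
The vector $y$ is a Gaussian observation of $\tilde w$ of strength $\theta$, and $\theta^{-1/2}Q^{1/2}V\T y-\zeta=Q^{1/2}V\T\tilde w-\xi$. Given $(y,V)$, the vectors $g$ and $\tilde w$ determine each other. The chain rule then gives
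\begin{equation}\label{dual}
I(g;\zeta,y|V)=NJ(1)+\E_V\tilde\cI_V(Q+\theta I)-N\tilde I_0(\theta)=\E_V\tilde\cI_V(Q+\theta I)+Nc_0 .
\end{equation}

Proposition \ref{prop}, with $A=I$, extends to this continuous alphabet. Each field $z_i=(Vg)_i$ is exactly standard Gaussian and $I(z_i;y_i)<\infty$. Hence a finite quantization $\hat y_i$ makes $I(z_i;y_i|\hat y_i)$ as small as we wish. Quantizing changes $J$ by at most this amount. Since the channel is memoryless, it changes the left side of (\ref{dual}) by at most $N$ times this amount.

The Gaussian term in (\ref{onesided}) is now $\half\log\det(I+S+Q/\theta)$. Substituting $1+s_k=1/(\theta\tau_k)$ and $u=\theta/(\theta+\gamma)$, we obtain
\begin{align*}
\E_V\tilde\cI_V(Q+\theta I)=\inf_{0<\tau_k\le1/\theta}\Bigl\{&\half\log\det(I+TQ)\\
&+M'\sum_k\sup_{\gamma\ge0}\bigl[\tilde I_0(\theta+\gamma)-\half\log(1+\gamma\tau_k)\bigr]\Bigr\}+o(N).
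\end{align*}
The left side is within $O(N(\theta+\sqrt\epsilon))$ of $\E_V\cI_V(Q)$, and each supremum is within $O(\theta)$ of $\tilde\Delta_0(\tau_k)$. Adding noise increases differential entropy, so $\tilde I_0\ge I_0$. We also have the identity $\tilde I_0(\gamma)=I_0(\gamma/(1+\epsilon\gamma))+\half\log(1+\epsilon\gamma)$. These two facts give
\[
\Delta_0(\tau)\le\tilde\Delta_0(\tau),\qquad \tilde\Delta_0(\tau+\epsilon)\le\Delta_0(\tau).
\]
Shifting every $\tau_k$ by $\epsilon$ changes the log-determinant by $O(N\epsilon)$, and allowing $\tau_k>1$ does not lower the infimum in (\ref{linear}). Letting $\epsilon,\theta\to0$ proves (\ref{linear}), and with it Theorem \ref{thm:main}. \qed

\section{Examples}\label{sec4}
\subsection{Haar distributed singular vectors}\label{sec:haar}
We first check consistency with \cite{SK}. Let $L=L'=1$, and let the eigenvalue distribution of $A\T A$ converge to $\rho$. Write $\langle\cdot\rangle$ for the average over $\rho$. We call $\rho$ \emph{admissible} if $\langle\lambda\rangle=\alpha$ and $\rho((0,\infty))\le\alpha$; these are the power and rank constraints. By Theorem \ref{thm:main}, $\Phi_N$ converges to
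\begin{equation}\label{haar}
\Phi(\rho)=\inf_{s\ge0,\ 0\le\tau\le1}\Psi_\rho(s,\tau),\qquad
\Psi_\rho(s,\tau)=\half\langle\log(1+s\tau\lambda)\rangle+\alpha\Delta(s)+\Delta_0(\tau).
\end{equation}
With a hint, $s\tau\lambda$ is replaced by $\tau(\delta+s\lambda)$.

Here the norm bound in (i) is not needed, provided that $\rho$ is admissible. Replace $\lambda$ by $c\min(\lambda,K^2)$, with $c$ restoring the mean. For large $K$ this changes only a small fraction of the labels, so (F3) applies. It changes $\Psi_\rho$ uniformly by at most $\half(\log c+\langle\log_+(\lambda/K^2)\rangle)$, which tends to zero.

In the replica formula of \cite{SK}, set $\widehat q_w=\gamma$, $\widehat q_u=1-u$, $\Lambda_x=1/\tau$ and $\Lambda_y=1/s$, and eliminate $q_w$ and $q_u$ by their stationarity conditions. The function to be extremized becomes
\[
I_0(\gamma)-\half\log(1+\gamma\tau)+\alpha J(u)-\tfrac\alpha2\log(1+su)+\half\langle\log(1+s\tau\lambda)\rangle .
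\]
Thus (\ref{haar}) is their formula, with the extremum specified as a supremum over $(\gamma,u)$ followed by an infimum over $(s,\tau)$.

\subsection{Optimal mutual information}
The \emph{flat spectrum} $\rho_*$ gives mass $\min(\alpha,1)$ to the point $\max(\alpha,1)$ and the remaining mass to zero. The \emph{flat ensemble} has $L=L'=1$ and all $\min(p,N)$ singular values equal.

\begin{theorem}\label{thm:opt}
For every prior and channel of section \ref{sec2}, the following hold.
\begin{enumerate}
\item[(a)] Under (i) and (ii), $\limsup\Phi_N\le\Phi(\rho_*)$. If the spectrum of $A\T A$ converges to $\rho$, then $\limsup\Phi_N\le\Phi(\rho)\le\Phi(\rho_*)$.
\item[(b)] Let $\alpha\ge1$. Then
\begin{equation}\label{flat}
\Phi(\rho_*)=\inf_{s\ge0}\{I_0(\alpha s)+\alpha\Delta(s)\},
\end{equation}
and the bound $\limsup\Phi_N\le\Phi(\rho_*)$ also holds when $V$ is omitted from (\ref{model}). With or without $V$, every tight frame $A\T A=(p/N)I$ satisfying (i) has $\Phi_N\to\Phi(\rho_*)$ as $M\to\infty$.
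\end{enumerate}
\end{theorem}

\begin{proof}
For (a), pass to a subsequence along which the spectrum converges. Taking all $s_j$ equal and all $\tau_k$ equal in (\ref{main}) gives the bound $\Phi(\rho)$. Jensen's inequality, applied to the top $\min(\alpha,1)$ of the mass of $\rho$, gives $\Psi_\rho\le\Psi_{\rho_*}$.

For (b), absorb $V$ into $A$, use Proposition \ref{prop} with $B=0$, and put $\alpha_N=p/N$. Since the weights are independent, $\cI(Q)$ is at most the sum over $i$ of the information about $w_i$ given all other weights. Thus
\[
\cI(Q)\le\sum_iI_0(Q_{ii})\le NI_0(N^{-1}\tr Q).
\]
Taking equal $s_j$ bounds the infimum in (\ref{onesided}) by $N\inf_s\{I_0(\alpha_Ns)+\alpha_N\Delta(s)\}$.

For a tight frame and arbitrary $s$, let $Q_x=\sum_j\min(s_j,x)A_j\T A_j$. Then $Q_x\preceq\alpha_NxI$. By (F1), the gradient of $\cI$ at $Q_x$ is at least $I_0'(\alpha_Nx)I$, so
\[
\frac{d}{dx}\cI(Q_x)\ge M\,\#\{j:s_j>x\}\,I_0'(\alpha_Nx).
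\]
Integration gives $\cI(A\T SA)\ge(M/\alpha_N)\sum_jI_0(\alpha_Ns_j)$. The upper bound on the infimum is therefore exact for tight frames. The flat ensemble is one such case, which identifies the limit as $\Phi(\rho_*)$.
\end{proof}

For the perceptron with binary weights, the posterior entropy per weight is $\log2-\Phi_N$. Let $\alpha_c$ be the infimum of the ratios at which $\Phi(\rho_*)=\log2$. We have $\alpha_c\ge1$, and (\ref{flat}) is nondecreasing in $\alpha$. Hence no locally rotated design has vanishing entropy below $\alpha_c$, while every locally rotated tight frame has vanishing entropy above it. The numerical value reported in \cite{SK} is $\alpha_c\simeq1.101$.

\subsection{Blocks of bounded size}
The condition $M\to\infty$ cannot be relaxed. Take the perceptron with Gaussian weights and $M$ fixed. Let $\alpha$ be an integer, and let $A$ consist of $\alpha$ stacked identity matrices. The problem splits into independent copies of $\alpha M$ hyperplanes through the origin of $\mR^M$. These cut out at most $C_M\alpha^{M-1}$ cells \cite{Cover}, so
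\[
\Phi_N\le(1-1/M)\log\alpha+O_M(1).
\]
For Gaussian weights, $\Delta_0(\tau)=-\half\log\tau$ on $(0,1]$, and $\tau_k=1$ is optimal in (\ref{main}). By the proof of Theorem \ref{thm:opt}(b), the variational expression in (\ref{main}) then equals (\ref{flat}). The event $|\omega|\le\sqrt u$ shows that $J(u)\ge c\sqrt u$, whence $\Delta(s)\ge c'/(1+s)$. It follows that (\ref{flat}) is at least $\log\alpha-O(1)$. For every fixed $M$, formula (\ref{main}) therefore fails at large $\alpha$.

Some rotation is also needed for optimality. For binary weights and $\alpha=1$, the matrix $X=I$ gives $\Phi_N=\log2$. For sign labels $\mathsf m(1)=1-2/\pi$, so Lemma \ref{lem:scalar} gives
\begin{equation}\label{s0}
\Delta(s)=\log2-\half\log(1+s)\qquad\text{for }s\le s_0:=e(1)=\frac2{\pi-2}.
\end{equation}
Since $I_0(s_0)<\half\log(1+s_0)$ for binary weights, (\ref{flat}) is strictly less than $\log2$ at $\alpha=1$.

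\subsection{Uniqueness and optimal overlap}
We finally compare overlaps in the setting of section \ref{sec:haar}. Let $q_N(\rho)$ be the overlap for limiting spectrum $\rho$, and $q_N^*$ that of the flat ensemble. Neither student receives a hint.

\begin{theorem}\label{thm:overlap}
Consider the perceptron (\ref{sign}) with any $\alpha>0$ and any prior of section \ref{sec2}. At least one of the following holds.
\begin{enumerate}
\item[(a)] Every admissible $\rho\ne\rho_*$ satisfies
\[
\Phi(\rho)<\Phi(\rho_*)\qquad\text{and}\qquad\limsup q_N(\rho)<\liminf q_N^* .
\]
\item[(b)] The flat ensemble learns perfectly: $q_N^*\to1$, and $\Phi(\rho_*)$ is the entropy of $P_0$.
\end{enumerate}
\end{theorem}

In particular, (a) holds for spherical weights at every $\alpha$. The Mar\v{c}enko--Pastur law gives the comparison with independent Gaussian patterns that was observed numerically in \cite{SK}.

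\begin{proof}
\emph{Step 1: the sign channel.} Let $\phi$ and $\mathsf H$ be the standard Gaussian density and tail probability. Direct calculation gives $\mathsf m(\beta)=(1-D(\beta))/\beta$, where
\[
D(\beta)=\E\chi(\sqrt{\beta-1}\,g),\qquad \chi(x)=\frac{\phi(x)^2}{\mathsf H(x)\mathsf H(-x)} .
\]
The representation
\[
\frac1{\chi(x)}=\int_0^\infty\!\!\int_0^\infty\cosh\bigl(x(a-b)\bigr)\,e^{-(a^2+b^2)/2}\,da\,db
\]
shows that $D$ decreases strictly from $2/\pi$ to $0$. This is the monotonicity that also underlies the comparison in \cite{MXM}.

Inequality (\ref{jensen}) is strict for $\beta>1$, and $D(\beta)\ge c/\sqrt\beta$. Hence $e=\beta D/(1-D)$ increases strictly from $s_0$ to $\infty$. For $s\ge s_0$, the unique maximizer in $\Delta(s)$ is $u=1/\beta$ with $e(\beta)=s$, and
\[
d(s):=-2s\Delta'(s)=\frac s{\beta+s}=D(\beta).
\]
Thus $d$ is continuous and strictly decreasing to zero on $[s_0,\infty)$.

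\medskip
\emph{Step 2: comparison of minimizers.} A subscript $*$ refers to $\rho_*$. Let $R_\rho(c)=\langle c\lambda/(1+c\lambda)\rangle$. For $\rho\ne\rho_*$ and $c>0$, Jensen's inequality gives
\[
R_\rho(c)<R_*(c)\le\alpha c/(1+c).
\]
With (\ref{s0}), this shows that $\Psi_\rho$ is nonincreasing in $s$ on $[0,s_0]$. We may therefore restrict to $s\ge s_0$. For $\tau>0$ there is then a unique minimizer $s_\rho(\tau)$, determined by
\[
R_\rho(s\tau)=\alpha d(s).
\]
It decreases with $\tau$, and $s_*(\tau)<s_\rho(\tau)$.

Let $\Gamma_\rho(\tau)=\inf_s\{\half\langle\log(1+s\tau\lambda)\rangle+\alpha\Delta(s)\}$. This function is continuous on $[0,1]$, vanishes at zero, and satisfies $2\tau\Gamma_\rho'(\tau)=\alpha d(s_\rho(\tau))$. Hence $\Gamma_*-\Gamma_\rho$ is strictly increasing. Let $\tau_*$ be the largest minimizer of $\Delta_0+\Gamma_*$, and $\tau_\rho$ the smallest minimizer of $\Delta_0+\Gamma_\rho$; they exist by lower semicontinuity. Adding the two minimality inequalities gives $\tau_*\le\tau_\rho$.

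Define $\cE(s,\tau)=\langle\tau/(1+s\tau\lambda)\rangle$ and
\[
\cE_\rho(\tau)=\cE(s_\rho(\tau),\tau)=\tau\bigl[1-\alpha d(s_\rho(\tau))\bigr],\qquad\cE_\rho(0)=0 .
\]
The first expression shows that $\cE_\rho$ is increasing. The second shows that $\cE_*<\cE_\rho$ on $(0,1]$. If $\tau_*>0$, it follows that
\[
\Phi(\rho)\le\Delta_0(\tau_*)+\Gamma_\rho(\tau_*)<\Phi(\rho_*),\qquad \cE_*(\tau_*)<\cE_\rho(\tau_\rho).
\]
If $\tau_*=0$, then $\cE_*(\tau_*)=0$, and $\Phi(\rho_*)=\sup_\gamma I_0(\gamma)$ is the entropy of $P_0$. The theorem therefore follows from
\begin{equation}\label{goal}
\liminf\,(1-q_N(\rho))\ge\cE_\rho(\tau_\rho),\qquad\limsup\,(1-q_N^*)\le\cE_*(\tau_*).
\end{equation}

We need one observation. Consider a minimizing sequence for $\Psi_\rho$ with $\liminf s\ge s_0$. Every limit point of $\cE(s,\tau)$ along it equals $\cE_\rho(\bar\tau)$ for some minimizer $\bar\tau$ of $\Delta_0+\Gamma_\rho$. Indeed, pass to a subsequence with $\tau\to\bar\tau$. If $\bar\tau=0$, use $\cE\le\tau$. Otherwise $s$ stays bounded and converges to $s_\rho(\bar\tau)$.

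\medskip
\emph{Step 3: errors in the presence of a hint.} A hint of strength $\delta$ raises $\Psi_\rho$ by an amount between $\delta\cE/2-\delta^2/4$ and $\delta\cE/2$. By (F1),
\[
1-q_N\ge\frac2\delta\bigl(\Phi_N(\delta)-\Phi_N(0)\bigr).
\]
Choose $(s_\delta,\tau_\delta)$, with $s_\delta\ge s_0$, within $\delta^2$ of the infimum for the hinted problem. The limit of the right side is at least $\cE(s_\delta,\tau_\delta)-O(\delta)$. As $\delta\to0$, the observation gives the first half of (\ref{goal}).

For the second half, take the flat ensemble and erase each label with probability $1-t$. This replaces $J$ by $tJ$ and $s_0$ by $2t/(\pi-2t)$. Choose a minimizing sequence for the erased problem, with $s\ge2t/(\pi-2t)$, along which $\cE$ tends to a limit $\cE^t$. A hint of strength $\delta$ raises the limiting information by at most $\delta\cE^t/2$. By concavity, the mean square error per weight, with erasures and any fixed hint $\delta>0$, is at most $\cE^t+o(1)$. A diagonal argument gives the same bound for some $\delta_N\to0$ with $N\delta_N\to\infty$.

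The erased objective converges uniformly to $\Psi_*$ as $t\to1$, so the observation gives $\limsup_{t\to1}\cE^t\le\cE_*(\tau_*)$. It remains to show that $1-q_N^*\le\cE^t+o(1)$ for each $t<1$.

\medskip
\emph{Step 4: removal of the hint.} Put $\bar N=\max(N,p)$ and $x=\sqrt{\bar N/N}\,(w,0)\in\mR^{\bar N}$. The labels of the flat ensemble are the signs of the first $p$ entries of $Ox$, with $O$ a Haar matrix. The errors per component of $x$ and $w$ agree.

Fix $t<t'<t''<1$ and let $\zeta=\sqrt\delta\,w+\xi$. The chain rule and (F1) give
\[
\sum_nI(y_{n+1};\zeta|O,y_{\le n})\le\delta N/2,\qquad
\int_{\delta_N}^{2\delta_N}\E\|\Cov(w|O,y_{\le n},\zeta)\|_F^2\,d\delta\le N .
\]
We can thus choose $\delta\in[\delta_N,2\delta_N]$ and $n\in[t'p,t''p]$ so that the summand is $o(1)$ and the integrand is $o(N^2)$, both at $n$ and at $n+1$.

Let $\cD$ consist of the first $n$ rows and labels. Let $v\in\mR^r$, $r=\bar N-n$, be the component of $x$ orthogonal to these rows. Row $n+1$ is a uniform unit vector $a$ in this space. Let $m$ and $m'$ be the means of $v$ given $\cD$ and given $(\cD,\zeta)$.

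By Pinsker's inequality, the two conditional means of $\sgn(a\cdot v)$ differ by $o(1)$ in $L^2$. The functions $\sqrt r\,a_i$ are orthonormal, and
\[
\E_a\bigl[\sqrt r\,a\,\sgn(a\cdot v)\bigr]=\bigl(\sqrt{2/\pi}+o(1)\bigr)\,v/|v| .
\]
Bessel's inequality and the convergence $|v|^2/r\to1$ in $L^1$ therefore give
\begin{equation}\label{means}
\E|m-m'|^2=o(N).
\end{equation}

Lemma \ref{lem:clt} applies to $(\cD,\zeta)$. Together with (\ref{means}), it shows that the posterior of $a\cdot v$ with the hint is close, in mean squared $W_2$ distance, to $\cN(a\cdot m,(1-|m|^2/r)_+)$. This Gaussian law does not depend on $\zeta$. By convexity of $W_2^2$, the posterior without the hint is close to it as well.

The variance that remains after the sign is revealed is a $W_2$-continuous function of the law, at laws without an atom at zero. It is bounded by the second moment, which is uniformly integrable here. The subsequential limits $\cN(\sqrt{1-u}\,g,u)$ almost surely have no atom at zero. Hence, given $n+1$ labels, the hint reduces the error of $(Ox)_{n+1}$ by $o(1)$. By exchangeability, the same is true of each of the first $n+1$ coordinates. For the remaining coordinates, (\ref{means}) at $n+1$ bounds the total reduction by $o(N)$.

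The error per component with all $p$ labels and no hint is therefore at most that with $n+1$ labels and the hint, plus $o(1)$. The erased model has fewer than $n$ labels with probability tending to one, and its hint is no stronger. Thus $1-q_N^*\le\cE^t+o(1)$, which completes the proof.
\end{proof}

\section{Summary}\label{sec5}
We have determined the mutual information of teacher-student learning for an arbitrary pattern matrix of bounded norm after random rotations within blocks. The formula requires only that the block sizes diverge, and it contains the prediction of \cite{SK}. It shows that the flat spectrum is optimal over this whole class, and that for $\alpha\ge1$ local rotations make any tight frame satisfying (i) optimal. For Haar distributed singular vectors, the flat spectrum is also strictly best in mutual information and overlap until it learns perfectly.

For binary weights, optimality does not extend to matrices without rotations, as $X=I$ shows. We have not settled whether it extends to all deterministic matrices for spherical weights. The rate at which the error in (\ref{main}) decays with the block size also remains open.

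\end{document}
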